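# The Shape of Probabilistic QoS Constraints and the Need for Randomization in Multi-Infrastructure-Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Modiano model QoS by requiring each flow to receive a target number of packets per frame with a prescribed probability, under independent randomized link activations. We ask what shape this constraint has before it is approximated, and how many slots it forces a scheduler to randomize.

We prove that the probability of at least $m$ successes in independent trials is quasi-convex in the success probabilities where the mean is at least $m+1$, and quasi-concave where the mean is at most $m-2$. Both offsets are optimal. This strengthens Gleser's Schur-convexity theorem on its full range.

For links whose success probabilities are bounded away from one, this gives an explicit window of reliability levels that shrinks to $1/2$ as the target grows. Below the window the constraint is convex, and above it the set of violating schedules is convex. If all $d$ constrained flows lie above their windows and the client rate limits are integers, any feasible schedule can be replaced, without lowering their reliabilities, by one that randomizes in at most $d-1$ slots. This bound is tight. If all flows lie below their windows, every slot may have to be randomized, but the feasible domain is convex. Finally, for each fixed level above $1/2$ and long frames of $T_s$ slots, feasibility in general networks is NP-hard even with a slack of a small multiple of $\sqrt{T_s}$ packets per flow.

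## 1 Introduction

When several infrastructure providers (InPs) serve a common set of clients, an orchestrator often fixes a whole frame of decisions before any transmission takes place. Following work on timely throughput [8], Nguyen and Modiano [13] proposed a QoS framework for this setting. In each of the $T_s$ slots of a frame, each InP draws a flow from a distribution chosen by the orchestrator. Each flow must reach its packet target with probability at least $q$.

The service of a flow is then Poisson binomial, and the decision variables control its parameters. In [13] the resulting constraint is treated as intractable. It is replaced by a Bertsimas–Sim polyhedron [1], at a cost of $O(1/\sqrt{T_s})$ in the delivery ratios. The same paper shows that deterministic schedules can be insufficient, using an example with $q=2\cdot10^{-4}$ and a schedule that randomizes in every slot.

In this paper, we ask: *what is the shape of the exact feasible domain, and how much randomization does it require?*

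As an example, let two clients share one InP. Tossing a fair coin in every slot gives the same mean service as alternating between the clients, with a larger variance. The variance helps when the target is well above the mean and hurts when it is well below. One might therefore expect randomization to be nearly useless at high reliability. In a larger network, however, concentrating the allocation of one flow disturbs the others. A normal approximation cannot settle this trade-off exactly, since a feasible schedule may have no slack to absorb the error.

Closest to our work are the extremal results for independent trials, surveyed in [16]. Hoeffding [7] compared the tails of a Poisson binomial variable with those of the binomial of the same mean. Gleser [4] proved that the probability of at least $m$ successes is Schur-convex when the mean is at least $m+1$, and Schur-concave when it is at most $m-2$. Boland and Proschan [2] found other such regions. These results compare parameter vectors of equal sum that are ordered by majorization. We obtain convex level sets, which control arbitrary directions.

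Hillion and Johnson [6] studied second derivatives along arbitrary directions to prove concavity of the entropy. Their inequalities give the signs of the two terms in our curvature formula, whereas we need to compare the terms. Kuang, Lu and Zhu [11] proved log-concavity of a majority probability in different variables, namely the prize allocations of a contest. For linear chance constraints with Gaussian coefficients, convexity holds at levels $q\ge1/2$ [10]. In the present model the convex side is the opposite one.

Our contributions are the following.

- We prove that Poisson binomial tails are quasi-convex and quasi-concave on Gleser's two regions, with optimal offsets (Theorem 1). We have not found this statement in the literature.
- We deduce that a QoS constraint is convex below an explicit window near $q=1/2$. Above the window its violation set is convex, and the tangent half-space at any feasible schedule is safe (Theorem 2).
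- For $d$ flows above their windows and integer rate limits, one linear program turns any feasible schedule into one with at most $d-1$ randomized slots (Theorem 3). The bound is attained, while at low reliability all $T_s$ slots can be necessary (Theorem 4).
- For flows below their windows, we give the exact stability region and solve the drift-plus-penalty step to any accuracy in polynomial time (Theorem 5). For fixed $q>1/2$ and networks of unbounded size, a loss of order $\sqrt{T_s}$ packets per flow is unavoidable in polynomial time unless P = NP (Theorem 6).

Section 2 gives the model, and Section 3 develops the geometry. Sections 4 and 5 treat randomization and complexity. Section 6 applies the results to the example network of [13], and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

For $\mathbf x\in[0,1]^n$, let $X_{\mathbf x}$ be a sum of independent Bernoulli variables with parameters $x_1,\dots,x_n$. Its mean is $\|\mathbf x\|_1$. We write
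$$F_m(\mathbf x)=P(X_{\mathbf x}\ge m).$$
The vectors $\mathbf x^a$ and $\mathbf x^{ab}$ are obtained by deleting the indicated coordinates. The function $F_m$ is affine in each coordinate, and for $a\ne b$,
$$\partial_aF_m=P(X_{\mathbf x^a}=m-1),\qquad 
\partial_a\partial_bF_m=P(X_{\mathbf x^{ab}}=m-2)-P(X_{\mathbf x^{ab}}=m-1). \tag{1}$$
Both $F_m$ and its gradient can be computed in polynomial time by convolution. If $X_{\mathbf x}$ has variance $\sigma^2>0$, the Berry–Esseen theorem (see [16]) gives
$$\Big|F_m(\mathbf x)-\Phi\Big(\frac{\|\mathbf x\|_1-m}{\sigma}\Big)\Big|\le\frac1\sigma, \tag{2}$$
where $\Phi$ is the standard normal distribution function.

A function is *quasi-convex* on a convex set if its maximum on each segment is attained at an endpoint. It is *quasi-concave* if its negative is quasi-convex. We write $e_l$ for the elementary symmetric polynomial of degree $l$, with $e_0=1$ and $e_{-1}=0$, and $D_{\mathbf u}$ for the derivative in direction $\mathbf u$.

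### 2.2 System Model

We use the model of [13].

**Network.** The sets of InPs, clients and job types are $\mathcal K$, $\mathcal I$ and $\mathcal C$. A transmission on link $(k,i)$ succeeds with probability $r_{ki}$, and $r=\max r_{ki}<1$. A *flow* is a pair $j=(i,c)$ of a client and a job type.

**Schedules.** In slot $\tau$, InP $k$ selects flow $(i,c)$ of an adjacent client with probability $p^c_{ki}(\tau)\ge0$. Selections and channel outcomes are independent across InPs and slots. In every slot,
$$\sum_{i,c}p^c_{ki}(\tau)=1\quad\forall k,\qquad \sum_{k,c}p^c_{ki}(\tau)\le U_i\quad\forall i. \tag{3}$$
Let $\mathcal P_1$ be this one-slot polytope, so that the schedules form $\mathcal P=\mathcal P_1^{T_s}$. A slot is *randomized* if one of its probabilities is neither $0$ nor $1$.

**QoS constraints.** The service of flow $j=(i,c)$ in a frame is $X_{\mathbf x_j(\mathbf p)}$, where $\mathbf x_j(\mathbf p)=(r_{ki}p^c_{ki}(\tau))_{k,\tau}$. Its mean $\bar\mu_j(\mathbf p)$ is linear in $\mathbf p$. The service must exceed $|\mathcal K|T_s\gamma_j$ with probability at least $q_j$. We define the *target* and the *reliability* of the flow by
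$$m_j=\lfloor|\mathcal K|T_s\gamma_j\rfloor+1,\qquad G_j(\mathbf p)=F_{m_j}(\mathbf x_j(\mathbf p)).$$
Let $\mathcal S=\{j:q_j>0\}$ and $d=|\mathcal S|\ge1$. The feasible domain is
$$\mathcal D(\boldsymbol\gamma,\mathbf q)=\{\mathbf p\in\mathcal P:\ G_j(\mathbf p)\ge q_j\ \ \forall j\in\mathcal S\}.$$

**Stability and control.** Arrivals are bounded and i.i.d. across frames, with mean $\boldsymbol\lambda$. Unserved packets wait in queues $Q_j(t)$, which start empty. The stability region $\boldsymbol\Lambda(\boldsymbol\gamma,\mathbf q)$ consists of the rates for which some policy using schedules in $\mathcal D$ achieves $\mathbb E\|\mathbf Q(T)\|_1=o(T)$. Given a concave utility $f$ and $V>0$, the drift-plus-penalty step maximizes
$$h_t(\mathbf p)=\sum_jQ_j(t)\bar\mu_j(\mathbf p)+Vf(\mathbf p)$$
over $\mathcal D$. The Modified Drift-plus-Penalty (MDP) policy of [13] maximizes it over the polyhedral approximation.

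## 3 Geometry of the QoS Constraint

### 3.1 Curvature of Poisson Binomial Tails

Fix $1\le m\le n$, write $F=F_m$, and let
$$H^+=\{\mathbf x\in[0,1]^n:\|\mathbf x\|_1\ge m+1\},\qquad H^-=\{\mathbf x\in[0,1]^n:\|\mathbf x\|_1\le m-2\}.$$

**Theorem 1.**

(i) *$F$ is quasi-convex on $H^+$ and quasi-concave on $H^-$.*

(ii) *If $\mathbf x,\mathbf y\in H^+$ and $F(\mathbf y)<1$, then*
$$\nabla F(\mathbf y)\cdot(\mathbf x-\mathbf y)\ge0\ \Longrightarrow\ F(\mathbf x)\ge F(\mathbf y). \tag{4}$$
*If $\mathbf x,\mathbf y\in H^-$ and $F(\mathbf y)>0$, then (4) holds with both inequalities reversed. The conclusions are strict when $\mathbf y\in(0,1)^n$ and $\mathbf x\ne\mathbf y$.*

(iii) *Neither offset, $1$ in $H^+$ or $2$ in $H^-$, can be replaced by a smaller constant for which (i) holds for all $m$ and $n$.*

A symmetric quasi-convex function is Schur-convex, so (i) contains Gleser's theorem. When the coordinates of $\mathbf y$ are equal, (ii) is Hoeffding's comparison with the binomial on these regions. Part (ii) extends that comparison to unequal reference vectors.

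The proof uses two classical facts. The first is the Marcus–Lopes inequality [12], and the second is a form of Darroch's theorem on the mode [3]. Appendix A.1 proves both, including the strictness that we need.

**Lemma 1.** *For $1\le l\le n$, let $R_l=e_l/e_{l-1}$ on $(0,\infty)^n$.*

(a) *$R_l$ is concave. If $l\ge2$, then $D^2_{\mathbf u}R_l(\mathbf w)<0$ unless $\mathbf u$ is a multiple of $\mathbf w$.*

(b) *If $l\ge2$ and $\sum_aw_a/(1+w_a)\ge l$, then $R_l(\mathbf w)\ge1$.*

The key step expresses the curvature of a level set of $F$ through $R_{m+1}$.

**Lemma 2.** *Let $\mathbf x\in H^+\cap(0,1)^n$. If $\mathbf v\ne\mathbf 0$ and $\nabla F(\mathbf x)\cdot\mathbf v=0$, then $\mathbf v^\top\nabla^2F(\mathbf x)\mathbf v>0$.*

*Proof.* Note that $n>m+1$. Put
$$Z=\prod_a(1-x_a),\qquad w_a=\frac{x_a}{1-x_a},\qquad u_a=\frac{v_a}{1-x_a}.$$
Then
$$P(X_{\mathbf x^a}=l)=\frac{Z\,e_l(\mathbf w^a)}{1-x_a},\qquad P(X_{\mathbf x^{ab}}=l)=\frac{Z\,e_l(\mathbf w^{ab})}{(1-x_a)(1-x_b)}.$$
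Write $D=D_{\mathbf u}$ and evaluate all functions at $\mathbf w$. Since $\partial_ae_l(\mathbf w)=e_{l-1}(\mathbf w^a)$, equation (1) gives
$$\nabla F(\mathbf x)\cdot\mathbf v=Z\,De_m,\qquad \mathbf v^\top\nabla^2F(\mathbf x)\mathbf v=Z\,(D^2e_m-D^2e_{m+1}).$$
Thus $De_m=0$. Differentiating $e_{m+1}=R_{m+1}e_m$ twice, we obtain
$$\frac{\mathbf v^\top\nabla^2F(\mathbf x)\mathbf v}{Z}=(R_{m+1}-1)(-D^2e_m)+e_m\,(-D^2R_{m+1}). \tag{5}$$

The function $\log e_m=\sum_{l=1}^m\log R_l$ is concave by Lemma 1(a). Together with $De_m=0$, this gives $D^2e_m\le0$. Lemma 1(b) gives $R_{m+1}\ge1$. Hence the first term of (5) is nonnegative.

Since $D_{\mathbf w}e_m=me_m>0$ and $\mathbf u\ne\mathbf 0$, the vector $\mathbf u$ is not a multiple of $\mathbf w$. The second term is therefore positive by Lemma 1(a). ∎

Lemma 2 rules out an interior maximum of $F$ on a segment in $H^+\cap(0,1)^n$. The proof of Theorem 1 is completed in Appendix A.2.

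Schur-convexity alone would not give this conclusion. For $n=3$ and $m=2$, the function $F$ is Schur-convex on $[1/2,1]^3$ [2]. At $(1/2,1/2,3/4)$, however, the tangent direction $(1,1,-2)$ has second derivative $-1$. Negative tangent curvature persists at nearby interior points, so $F$ is not quasi-convex on that cube.

### 3.2 Shape of the Feasible Domain

We now translate the conditions on the mean into conditions on the reliability level. For $s\ge0$, define
$$\psi_m(s)=P\big(\mathrm{Bin}(\lfloor s/r\rfloor,r)+\mathrm{Bern}(s-r\lfloor s/r\rfloor)\ge m\big),$$
with independent summands. This function is continuous and piecewise linear, with slope $P(\mathrm{Bin}(\lfloor s/r\rfloor,r)=m-1)$. In particular, it is strictly increasing for $s\ge m+1$.

**Definition 1 (Reliability Regimes).** Let
$$q^+(m)=\psi_m(m+1),\qquad q^-(m)=\psi_m(\max\{m-2,0\}).$$
A flow $j\in\mathcal S$ is *high-reliability* if $q_j>q^+(m_j)$, and *low-reliability* if $q_j\le q^-(m_j)$.

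The variable defining $\psi_m(s)$ has mean $s$ and variance at least $(1-r)s$. From (2) and $|\Phi(t)-1/2|\le0.4|t|$, we get
$$\Big|q^\pm(m)-\frac12\Big|\le\frac{2}{\sqrt{(1-r)(m-2)}}\qquad(m\ge3). \tag{6}$$
Hence, for fixed $r$, $\gamma_j>0$ and $q_j\ne1/2$, the flow belongs to one of the two regimes once $T_s$ is large.

The next two statements are proved in Appendix B.

**Theorem 2.**

(i) *For a low-reliability flow $j$, the set $\{\mathbf p\in\mathcal P:G_j(\mathbf p)\ge q_j\}$ is convex.*

(ii) *For a high-reliability flow $j$, the set $\{\mathbf p\in\mathcal P:G_j(\mathbf p)<q_j\}$ is convex. Moreover, if $\mathbf p,\mathbf p'\in\mathcal P$ and $G_j(\mathbf p)\ge q_j$, then*
$$\nabla G_j(\mathbf p)\cdot(\mathbf p'-\mathbf p)\ge0\ \Longrightarrow\ G_j(\mathbf p')\ge G_j(\mathbf p). \tag{7}$$

**Corollary 1.** *Suppose that all flows in $\mathcal S$ are high-reliability. Then $\mathcal D$ is the union, over $\mathbf p\in\mathcal D$, of the polytopes*
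$$\{\mathbf p'\in\mathcal P:\ \nabla G_j(\mathbf p)\cdot(\mathbf p'-\mathbf p)\ge0\ \ \forall j\in\mathcal S\}.$$
*Every convex subset of $\mathcal D$ that meets the relative interior of $\mathcal P$ lies in a subset of $\mathcal D$ cut out of $\mathcal P$ by at most $d$ linear inequalities.*

At high reliability, one linear inequality per flow is therefore as expressive as any such convex inner approximation.

## 4 Efficient Algorithm for Removing Randomization

### 4.1 The Tangent Rounding Algorithm

Algorithm 1 replaces the QoS constraints by their tangents and moves to a vertex. It can also preserve any linear statistics $\ell_1,\dots,\ell_L$ of the schedule, where $L=0$ is allowed.

> **Algorithm 1: Tangent Rounding**
>
> **Input:** $\mathbf p\in\mathcal D$ and linear functions $\ell_1,\dots,\ell_L$.
>
> 1. Compute $\mathbf g_j=\nabla G_j(\mathbf p)$ for $j\in\mathcal S$, and choose any $j_0\in\mathcal S$.
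> 2. Maximize $\mathbf g_{j_0}\cdot\mathbf p'$ over $\mathbf p'\in\mathcal P$, subject to $\mathbf g_j\cdot\mathbf p'\ge\mathbf g_j\cdot\mathbf p$ for $j\ne j_0$ and $\ell_l(\mathbf p')=\ell_l(\mathbf p)$ for $l\le L$.
> 3. Return an optimal vertex $\mathbf p'$.

Passing to a vertex is a standard device in reverse convex programming [9]. Similar counting limits the randomization in Markov decision processes with linear constraints [15]. Theorems 1 and 2 make it applicable to probabilistic QoS constraints.

**Theorem 3.** *Let the $U_i$ be integers and let $\mathbf p\in\mathcal D$. Assume one of the following:*

(a) *All flows in $\mathcal S$ are high-reliability.*

(b) *For each $j\in\mathcal S$, we have $\bar\mu_j(\mathbf p)\ge m_j+1$, and $\bar\mu_j$ is among $\ell_1,\dots,\ell_L$.*

*Then Algorithm 1 returns a schedule $\mathbf p'\in\mathcal D$ with at most $d+L-1$ randomized slots. It preserves every $\ell_l$ and satisfies $G_j(\mathbf p')\ge G_j(\mathbf p)$ for all $j\in\mathcal S$.*

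*Proof.* The input $\mathbf p$ is feasible for the linear program. Hence $\mathbf g_j\cdot(\mathbf p'-\mathbf p)\ge0$ for every $j\in\mathcal S$, including $j_0$. The inequality $G_j(\mathbf p')\ge G_j(\mathbf p)$ follows from (7) under (a). Under (b) it follows from (4), because the mean is preserved and $r<1$ gives $G_j(\mathbf p)<1$.

The matrix of (3) is the incidence matrix of a bipartite multigraph, and the right-hand sides are integers. So all vertices of $\mathcal P_1$ are $0$–$1$ vectors. Each randomized slot of $\mathbf p'$ thus gives a nonzero direction, supported on that slot, along which $\mathbf p'$ can move both ways in $\mathcal P$.

If there were more than $d+L-1$ such slots, some nonzero combination of these directions would be annihilated by all $d+L-1$ additional constraint forms. Then $\mathbf p'$ would not be a vertex. ∎

The bound depends neither on $T_s$ nor on the number of InPs. Applying it to a maximizer of $h_t$, and preserving either $h_t$ itself or all mean services, gives the following.

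**Corollary 2.** *Suppose that the $U_i$ are integers, all flows in $\mathcal S$ are high-reliability, and $\mathcal D\ne\emptyset$. If $f$ is linear, the exact drift-plus-penalty step has an optimal solution with at most $d$ randomized slots. If $f$ is a continuous function of the mean services, it has one with at most $d+|\mathcal I||\mathcal C|-1$.*

### 4.2 Necessity of Randomized Slots

The next theorem, proved in Appendix C, shows that $d-1$ is the exact worst case at high reliability. At low reliability there is no bound independent of $T_s$.

**Theorem 4.** *Consider one InP and one job type, with $U_i=1$ and all link success probabilities equal to $r\in(0,1)$.*

(i) *For every $d\ge2$, every $m\ge1$ and all sufficiently large $T_s$, there are $d$ high-reliability flows with target $m$ such that $\mathcal D\ne\emptyset$ and every feasible schedule has at least $d-1$ randomized slots.*

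(ii) *Let $rT_s/2+2\le m\le T_s$. For two flows with target $m$ and level $q=P(\mathrm{Bin}(T_s,r/2)\ge m)$, the only feasible schedule tosses a fair coin in every slot.*

Part (ii) is an instance of the equality case in Hoeffding's theorem. By (2), its levels $q$ become dense in $(0,1/2)$ as $T_s$ grows. In view of (6), the level $1/2$ is the threshold for bounded randomization in long frames.

## 5 Complexity of QoS Based Infrastructure Sharing

### 5.1 Low Reliability

Here the polyhedral approximation is unnecessary. The proof of the following theorem is in Appendix D.

**Theorem 5.** *Suppose that all flows in $\mathcal S$ are low-reliability.*

(i) *A vector $\boldsymbol\lambda\ge\mathbf 0$ lies in $\boldsymbol\Lambda(\boldsymbol\gamma,\mathbf q)$ if and only if $\boldsymbol\lambda\le\bar{\boldsymbol\mu}(\mathbf p)$ for some $\mathbf p\in\mathcal D$ that uses the same probabilities in every slot.*

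(ii) *Let the data be rational and let $\varepsilon\in(0,1)$. Let $h$ be concave on $\mathcal P$, with values in an interval of known length $M\ge1$ and a polynomial-time oracle for rational values and supergradients. There is an algorithm that either correctly reports $\mathcal D(\boldsymbol\gamma,\mathbf q)=\emptyset$, or returns*
$$\mathbf p\in\mathcal D(\boldsymbol\gamma,\mathbf q-\varepsilon\mathbf 1)\quad\text{with}\quad h(\mathbf p)\ge\sup_{\mathcal D(\boldsymbol\gamma,\mathbf q)}h-\varepsilon.$$
*Its running time is polynomial in the input size, $T_s$ and $\log(M/\varepsilon)$.*

### 5.2 High Reliability

Above $1/2$, Algorithm 1 simplifies a given feasible schedule efficiently. Finding one in the first place is hard.

**Theorem 6.** *Fix a rational $q\in(1/2,1)$. There are $\varepsilon>0$ and $T_0$ such that, for every fixed $T_s\ge T_0$, it is NP-hard, given a network and $\gamma$, to distinguish*
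$$\mathcal D(\gamma\mathbf 1,q\mathbf 1)\ne\emptyset
\qquad\text{from}\qquad
\mathcal D\Big(\Big(\gamma-\frac{\varepsilon}{|\mathcal K|\sqrt{T_s}}\Big)\mathbf 1,\ (q-\varepsilon)\mathbf 1\Big)=\emptyset.$$
*This holds with one job type, $U_i=4$ and $r_{ki}\in\{1/2,3/4\}$.*

*Proof Sketch.* A flow needs a safety margin proportional to the standard deviation of its service. Its least possible variance is essentially linear in the share that it takes from each of the two kinds of link. The margin is therefore strictly concave in that share, and mixing the two kinds wastes order $\sqrt{T_s}$ packets. We build networks in which avoiding this waste amounts to finding an almost perfect three-dimensional matching. Appendix E gives the full proof. ∎

The MDP policy concedes a number of packets per flow that grows as $\sqrt{T_s}$. By Theorem 6, no polynomial-time method for general networks can concede only $o(\sqrt{T_s})$, uniformly over networks, unless P = NP. The number of InPs grows in the reduction, so the theorem makes no claim about a fixed network.

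## 6 Application Example

The example of [13] has ten InPs, twenty clients, three job types, $T_s=300$, $U_i=1$ and $r=0.9$.

- *Video streaming.* The five flows have $m=62$ and $q=0.99$. Here $q^-(62)\approx0.285$ and $q^+(62)\approx0.736$, so they are high-reliability.
- *Environmental monitoring.* The fifteen flows have $m=21$ and $q=0.7$. Here $q^+(21)\approx0.837$, and these flows lie inside the window.

Theorem 3(b) nevertheless applies to every schedule that MDP produces for this network. The linearized constraint of [13] forces $\bar\mu_j\ge|\mathcal K|T_s\gamma_j+\Gamma_j/2$, where
$$\Gamma_j=\sqrt{2|\mathcal K|T_s\log\tfrac1{1-q_j}}>80.$$
Hence $\bar\mu_j\ge m_j+1$ for all $d=20$ constrained flows.

Preserving all $L=60$ mean services, Algorithm 1 leaves at most $79$ randomized slots. No constrained flow loses reliability, and the $\alpha$-fair utility used in [13] is unchanged. The bound remains $79$ for any longer frame.

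## 7 Conclusion

Outside a window near $q=1/2$, the probabilistic QoS constraint is either convex or has a convex violation set. The convex case is tractable but may require randomness in every slot. The other case is hard in general, yet with integer rate limits it requires fewer randomized slots than there are constrained flows. Both conclusions about shape come from the curvature identity (5). We have not classified the levels inside the window, and we do not claim that $q^\pm(m)$ are the best endpoints for a given $r$.

# APPENDIX

## A Properties of Poisson Binomial Tails

### A.1 Proof of Lemma 1

We prove (a) by induction on $l$, together with the claim that all partial derivatives of $R_l$ are positive. Both are clear for $R_1=e_1$.

Let $l\ge2$ and $\beta_a=R_{l-1}(\mathbf w^a)$. The identities
$$le_l(\mathbf w)=\sum_aw_ae_{l-1}(\mathbf w^a),\qquad e_{l-1}(\mathbf w)=e_{l-1}(\mathbf w^a)+w_ae_{l-2}(\mathbf w^a)$$
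give
$$lR_l=\sum_a\frac{w_a\beta_a}{w_a+\beta_a}. \tag{8}$$
Each summand has positive derivatives in $w_a$ and $\beta_a$. By induction, the partial derivatives of $R_l$ are positive. With $D=D_{\mathbf u}$, we also get
$$lD^2R_l=\sum_a\left[\frac{w_a^2\,D^2\beta_a}{(w_a+\beta_a)^2}-\frac{2(u_a\beta_a-w_aD\beta_a)^2}{(w_a+\beta_a)^3}\right]\le0.$$
Equality requires, for every $a$,
$$\frac{u_a}{w_a}=\frac{D\beta_a}{\beta_a}=\sum_{b\ne a}\frac{w_b\,\partial_b\beta_a}{\beta_a}\cdot\frac{u_b}{w_b}.$$
The weights on the right are positive. They sum to one because $\beta_a$ is homogeneous of degree one. Taking $a$ with the largest ratio $u_a/w_a$ shows that all the ratios are equal. This proves (a).

For (b), note that $R_l(\mathbf w)$ increases to $\beta_a$ as $w_a\to\infty$. Hence $\beta_a\ge R_l$, and (8) gives
$$l\ge\sum_a\frac{w_a}{w_a+R_l}.$$
If $R_l<1$, the right side exceeds $\sum_aw_a/(w_a+1)\ge l$, a contradiction. ∎

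### A.2 Proof of Theorem 1

The identity $F_m(\mathbf x)=1-F_{n-m+1}(\mathbf 1-\mathbf x)$ exchanges the statements about $H^-$ and $H^+$. It suffices to treat $H^+$.

**(i)** If $n\le m+1$, then $H^+$ has at most one point. Otherwise $H^+\cap(0,1)^n$ is convex and dense in $H^+$. At an interior maximum of $F$ on a nondegenerate segment in this set, the first derivative would vanish and the second would be nonpositive. This contradicts Lemma 2. Quasi-convexity extends to $H^+$ by continuity.

**(ii)** If some point of the segment $[\mathbf y,\mathbf x]$ has value above $F(\mathbf y)$, then (i) gives $F(\mathbf x)>F(\mathbf y)$. Such a point exists when $\nabla F(\mathbf y)\cdot(\mathbf x-\mathbf y)>0$. By Lemma 2, it also exists when this product is zero, $\mathbf y\in(0,1)^n$ and $\mathbf x\ne\mathbf y$.

For the remaining case, (1) gives
$$\nabla F(\mathbf y)\cdot(\mathbf 1-\mathbf y)=(n-m+1)\,P(X_{\mathbf y}=m-1).$$
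The support of $X_{\mathbf y}$ is an integer interval. It contains a point at most $m-1$, since $F(\mathbf y)<1$, and a point at least $m+1$. So the right side is positive. The strict case therefore applies to $(1-t)\mathbf x+t\mathbf 1\in H^+$ for $0<t\le1$. Letting $t\to0$ gives (4).

**(iii)** Let $m\ge2$, $0<\lambda<m-1$ and $B\sim\mathrm{Bin}(n',\lambda/n')$. As $n'\to\infty$,
$$\frac{P(B=m-1)}{P(B=m-2)}\to\frac{\lambda}{m-1}<1.$$
For small $\epsilon>0$ and $|t|\le\epsilon$, consider
$$\mathbf x(t)=(1-\epsilon+t,\ 1-\epsilon-t,\ \lambda/n',\dots,\lambda/n')\in[0,1]^{n'+2}.$$
By (1) and symmetry,
$$F(\mathbf x(t))=F(\mathbf x(0))-t^2\big[P(B=m-2)-P(B=m-1)\big].$$
For large $n'$, this has a strict maximum at $t=0$. The mean along the segment is $\lambda+2-2\epsilon$, which can be arbitrarily close to $m+1$. ∎

## B Properties of the Feasible Domain

**Lemma 3.** *Let $\mathbf x\in[0,r]^n$.*

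(a) *If $s\ge m+1$ and $\|\mathbf x\|_1\le s$, then $F_m(\mathbf x)\le\psi_m(s)$.*

(b) *If $\|\mathbf x\|_1\ge m-2$, then $F_m(\mathbf x)\ge q^-(m)$.*

*Proof.* Appending zero coordinates does not change $F_m$, so $n$ may be taken large. At every vertex of the polytope $\{\mathbf y\in[0,r]^n:\|\mathbf y\|_1=s\}$, at most one coordinate lies strictly between $0$ and $r$. So $F_m=\psi_m(s)$ at every vertex.

For (a), raise coordinates of $\mathbf x$ until their sum is $s$. This does not decrease $F_m$, and a quasi-convex function on a polytope is at most its largest vertex value. For (b), the case $m\le2$ is trivial. Otherwise lower coordinates until their sum is $m-2$, and use quasi-concavity. ∎

### B.1 Proof of Theorem 2

The map $\mathbf p\mapsto\mathbf x_j(\mathbf p)$ is linear with values in $[0,r]^n$, so we work in this box. Write $m=m_j$, $q=q_j$ and $F=F_m$. The case $m>n$ is trivial. On the box we have $F<1$, and Lemma 3 gives
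$$F(\mathbf x)>q^+(m)\Rightarrow\mathbf x\in H^+,\qquad F(\mathbf x)<q^-(m)\Rightarrow\mathbf x\in H^-. \tag{9}$$

**(i)** Suppose that a segment has $F\ge q$ at both ends and $F(\mathbf z)<q$ at an interior point. Choose $q'\in(F(\mathbf z),q)$. On each side of $\mathbf z$ there is a point with $F=q'$. Both points lie in $H^-$ by (9). Theorem 1(i) then gives $F(\mathbf z)\ge q'$, a contradiction.

**(ii)** Suppose that a segment has $F<q$ at both ends and $F(\mathbf z)\ge q$ at an interior point. Choose $q'<q$ larger than $q^+(m)$ and than both end values. On each side of $\mathbf z$ there is a point with $F=q'$, and both lie in $H^+$. Hence $F(\mathbf z)\le q'$, a contradiction.

For (7), suppose that $F(\mathbf y)\ge q$ and $\nabla F(\mathbf y)\cdot(\mathbf x-\mathbf y)\ge0$, but $F(\mathbf x)<F(\mathbf y)$. Some $\mathbf z\in[\mathbf y,\mathbf x]$ satisfies $q^+(m)<F(\mathbf z)<F(\mathbf y)$. Then $\mathbf y,\mathbf z\in H^+$ and $\nabla F(\mathbf y)\cdot(\mathbf z-\mathbf y)\ge0$, contradicting (4). ∎

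### B.2 Proof of Corollary 1

Each tangent polytope contains its base point, and it lies in $\mathcal D$ by (7). This proves the first claim.

Let $W\subseteq\mathcal D$ be convex and meet the relative interior of $\mathcal P$. The violation set $A_j=\{\mathbf p\in\mathcal P:G_j(\mathbf p)<q_j\}$ is convex, open relative to $\mathcal P$, and disjoint from $W$. If it is nonempty, separation gives an affine function $a_j$, nonconstant on $\mathcal P$, with $a_j\le0$ on $A_j$ and $a_j\ge0$ on $W$.

Since $W$ meets the relative interior, $a_j$ is positive at some point of $\mathcal P$. A point of $A_j$ with $a_j=0$ could be moved slightly toward that point while staying in $A_j$, which is impossible. Hence $a_j<0$ on $A_j$. The inequalities $a_j\ge0$ thus cut out a subset of $\mathcal D$ that contains $W$. ∎

## C Proof of Theorem 4

**(i)** Let $J=\lfloor(m+1)/r\rfloor+1$ and $T_s\ge d(J+1)$. Put $J'=T_s-(d-1)(J+1)\ge J$ and $\epsilon=1/d^2$.

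Consider the following reference schedule. Each flow $j<d$ receives $J$ slots outright and one further slot with probability $1-\epsilon$. Flow $d$ receives each of these $d-1$ shared slots with probability $\epsilon$, and the remaining $J'$ slots outright.

Let $q_j$ be the reliability that flow $j$ attains, so that this schedule is feasible. All flows are high-reliability, since $q_j\ge\psi_m(rJ)>q^+(m)$. For $j<d$, we have $q_j=\psi_m(r(J+1-\epsilon))$. With $b=P(\mathrm{Bin}(J',r)=m-1)>0$,
$$\begin{aligned}
q_d&\ge\psi_m(rJ')+b\big(1-(1-r\epsilon)^{d-1}\big)\\
&>\psi_m(rJ')+b(d-2)r\epsilon\\
&=\psi_m\big(r(J'+(d-2)\epsilon)\big).
\end{aligned}$$
The strict inequality uses $\binom{d-1}{2}(r\epsilon)^2<r\epsilon$.

Now take any feasible schedule, and let $n_j$ be the sum over slots of the probabilities given to flow $j$. Lemma 3(a) and the strict monotonicity of $\psi_m$ give
$$n_j\ge J+1-\epsilon\quad(j<d),\qquad n_d>J'+(d-2)\epsilon.$$
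Since $\sum_jn_j=T_s$, it follows that $n_j<J+1$ for each $j<d$. Such a flow holds at most $J$ deterministic slots, so it has probability mass at least $1-\epsilon$ in randomized slots. Each slot carries total mass one. The number of randomized slots is therefore at least $(d-1)(1-\epsilon)>d-2$.

**(ii)** The vector $\mathbf y=(r/2)\mathbf 1\in(0,1)^{T_s}$ lies in $H^-$. It satisfies $F_m(\mathbf y)=q>0$, and $\nabla F_m(\mathbf y)$ is a positive multiple of $\mathbf 1$. In any schedule, one of the two flows has $\|\mathbf x\|_1\le\|\mathbf y\|_1$. By the strict form of Theorem 1(ii), its reliability is below $q$ unless $\mathbf x=\mathbf y$. ∎

## D Proof of Theorem 5

**(i)** The domain $\mathcal D$ is compact, and it is convex by Theorem 2(i). For a stabilizing policy, the averages $\bar{\mathbf p}_T=\frac1T\sum_{t<T}\mathbb E\,\mathbf p(t)$ therefore lie in $\mathcal D$. A backlog is at least the cumulative arrivals minus the cumulative service, so
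$$\lambda_j\le\bar\mu_j(\bar{\mathbf p}_T)+\mathbb EQ_j(T)/T.$$
A limit point $\mathbf p\in\mathcal D$ satisfies $\boldsymbol\lambda\le\bar{\boldsymbol\mu}(\mathbf p)$. Permuting the slots preserves $\mathcal D$ and $\bar{\boldsymbol\mu}$. Averaging over all permutations gives the required schedule.

Conversely, repeat such a schedule in every frame. Squaring the queue recursion gives $\mathbb EQ_j(t+1)^2\le\mathbb EQ_j(t)^2+C$ for a constant $C$. Hence $\mathbb EQ_j(T)=O(\sqrt T)$.

**(ii)** We first give a separation oracle for $\mathcal D_\varepsilon=\mathcal D(\boldsymbol\gamma,\mathbf q-\varepsilon\mathbf 1)$. The constraints of $\mathcal P$ are explicit. Suppose that $\mathbf p\in\mathcal P$ has $G_j(\mathbf p)<q_j-\varepsilon$, and let $\mathbf p'\in\mathcal D_\varepsilon$.

- If $G_j(\mathbf p)>0$, some point of $[\mathbf p,\mathbf p']$ has reliability strictly between $G_j(\mathbf p)$ and $q_j-\varepsilon$. By (9) and Theorem 1(ii), $\nabla G_j(\mathbf p)\cdot(\mathbf p'-\mathbf p)>0$.
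- If $G_j(\mathbf p)=0$, then $\mathbf x_j(\mathbf p)$ has fewer than $m_j$ nonzero coordinates. The sum of the other coordinates is zero at $\mathbf p$ and positive at $\mathbf p'$.

In both cases we obtain a separating linear form in polynomial time.

Run the ellipsoid method [5] in the affine hull of $\mathcal P$. At a center outside $\mathcal D_\varepsilon$, use this oracle. At a center inside, cut with a supergradient of $h$. If a cutting form is constant on the affine hull, stop: in the first case $\mathcal D_\varepsilon$ is empty, and in the second the center is optimal. Return the best center found in $\mathcal D_\varepsilon$, or report emptiness if there is none.

Let $\mathbf p^*$ be any point of $\mathcal D$, and put
$$\eta=\frac{\varepsilon}{|\mathcal K|T_s+M},\qquad W=(1-\eta)\mathbf p^*+\eta\mathcal P.$$
By (1), $F_m$ is $1$-Lipschitz in the $\ell_1$ norm, so $W\subseteq\mathcal D_\varepsilon$. By concavity, $h\ge h(\mathbf p^*)-\varepsilon$ on $W$.

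The relative volume of $W$ is $\eta^{\dim\mathcal P}$ times that of the rational polytope $\mathcal P$. After polynomially many steps, the ellipsoid has smaller volume, so some point of $W$ has been removed. Only a supergradient cut can remove it. The center of that cut lies in $\mathcal D_\varepsilon$ and has value at least $h(\mathbf p^*)-\varepsilon$. ∎

## E Proof of Theorem 6

We use Petrank's gap theorem for bounded three-dimensional matching [14]. There are constants $B$ and $\delta\in(0,1)$ with the following property. Given $3\nu$ elements and a family of triples in which each element occurs at most $B$ times, it is NP-hard to distinguish these cases:

- **Yes:** there are $\nu$ disjoint triples.
- **No:** every family of disjoint triples has size at most $(1-\delta)\nu$.

We may assume that each element occurs in some triple. Duplicating every triple changes neither case. Afterwards the number $n$ of triples satisfies $2\nu\le n\le2B\nu$.

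**Construction.** Write $T=T_s$. Create one client for each triple, with $U_i=4$. For each element, create an InP linked to the triples that contain it, with success probability $1/2$. Add $2(n-\nu)$ *pool* InPs linked to all clients, with success probability $3/4$. By (3), every schedule satisfies
$$\sum_i\bar\mu_i=\tfrac12\cdot3\nu T+\tfrac34\cdot2(n-\nu)T=\tfrac32nT. \tag{10}$$
Set
$$z=\Phi^{-1}(q)>0,\quad \sigma_0=\sqrt{3T/8},\quad \kappa=1+(\sqrt2-1)\frac\nu n,\quad \beta=\frac{\delta}{288B},\quad \eta=\frac{z\beta}7.$$
Choose an integer $m$ within $1$ of $\frac32T-(z\kappa+\eta)\sigma_0$. Put $\gamma=(m-1)/(|\mathcal K|T)$, so that every target equals $m$. Fix a rational $\varepsilon>0$ with
$$\varepsilon\le\eta\sqrt{3/8},\qquad q-\varepsilon\ge\Phi(z-\eta).$$
The construction takes polynomial time. Below, $\sigma_i$ is the standard deviation of the service of client $i$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $T\to\infty$ and depend only on $q$, $B$ and $\delta$.

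**Yes case.** Fix $\nu$ disjoint triples. Give each of them all slots of its three element InPs, together with
$$b=\big\lfloor\tfrac43z(\sqrt2-\kappa)\sigma_0\big\rfloor$$
pool slots. Let $b'=\lceil\frac43z(\kappa-1)\sigma_0\rceil$. Since $\nu(\sqrt2-\kappa)=(n-\nu)(\kappa-1)$, we have $\nu b\le(n-\nu)b'$. The remaining pool slots can therefore be divided so that every other client receives between $2T-b'$ and $2T$ of them.

List the pool slots InP by InP, each in time order, and assign them in consecutive blocks. A block of length at most $aT$, for an integer $a$, uses at most $a$ InPs at any time. For large $T$ we have $b\le T$, so the limits $U_i=4$ hold.

A chosen client has
$$\bar\mu_i-m=(\sqrt2z+\eta)\sigma_0+O(1),\qquad \sigma_i=\sqrt2\sigma_0+O(1).$$
Every other client has
$$\bar\mu_i-m\ge(z+\eta)\sigma_0-O(1),\qquad \sigma_i=\sigma_0+O(1).$$
By (2), all reliabilities are at least $\Phi(z+\eta/\sqrt2)-o(1)$. This exceeds $q$ for large $T$.

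**No case.** Suppose that a schedule satisfies the relaxed constraints. Their common target $m'$ obeys
$$m'\ge m-1-\varepsilon\sqrt T\ge\tfrac32T-(z\kappa+2\eta)\sigma_0-2. \tag{11}$$
Let $3T\theta_i$ be the expected number of element slots given to client $i$. Then $\theta_i\in[0,1]$ and $\sum_i\theta_i=\nu$.

A Bernoulli variable with parameter $x$ has variance at least $x/2$ if $x\le1/2$, and at least $x/4$ if $x\le3/4$. The element InPs contribute $\frac32T\theta_i$ to $\bar\mu_i$. Hence
$$\sigma_i^2\ge\tfrac14\bar\mu_i+\sigma_0^2\theta_i. \tag{12}$$
Markov's inequality gives $\bar\mu_i\ge m'/2$, so $\sigma_i$ is at least a constant multiple of $\sqrt T$. For large $T$, inequality (2) then yields
$$\bar\mu_i\ge m'+(z-2\eta)\sigma_i. \tag{13}$$
In particular, $\bar\mu_i\ge\frac32T-O(\sqrt T)$. Substituting this into (12), we obtain
$$\sigma_i\ge\sigma_0\sqrt{1+\theta_i}-O(1). \tag{14}$$

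A client with $\theta_i>5/6$ receives, in expectation, more than half of the slots of each of its three elements. The triples of such clients are disjoint, so there are at most $(1-\delta)\nu$ of them. The other clients have total $\theta$-mass at least $\delta\nu$. Therefore
$$\sum_i\theta_i(1-\theta_i)\ge\frac{\delta\nu}6\ge\frac{\delta n}{12B}.$$
On $[0,1]$, the second derivative of $\sqrt{1+\theta}$ is at most $-1/12$, so
$$\sqrt{1+\theta}\ge1+(\sqrt2-1)\theta+\frac{\theta(1-\theta)}{24}.$$
Averaging (14) now gives $\frac1n\sum_i\sigma_i\ge(\kappa+\beta)\sigma_0-O(1)$.

Finally, average (13) over the clients, use (10) and (11), and divide by $\sigma_0$:
$$z\kappa+2\eta\ge(z-2\eta)(\kappa+\beta)-o(1).$$
Since $1+\kappa+\beta<3$, this implies $z\beta\le6\eta+o(1)=\frac67z\beta+o(1)$. That is false for all $T\ge T_0$, where $T_0$ depends only on $q$, $B$ and $\delta$. The relaxed domain is therefore empty. ∎
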